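# A Sketch-Free Proof for Private Heavy Hitters Under the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that forgets old data may still want to publish, continually and privately, which items are popular now. Upadhyay (2019) showed that for a window of size $w$ this can be done with pure differential privacy, additive error $\widetilde O(w^{3/4})$ and space $\widetilde O(\sqrt w)$. We give a short, elementary proof of this theorem. The algorithm cuts the stream into blocks, adds Laplace noise to the histogram of each block, and remembers the largest entries. It uses no frequency sketch, smooth histogram or dyadic tree. It allows any number of items per time step, as the theorem requires, and its additive error is only $\widetilde O(\sqrt w)$.

## 1. Introduction

Network monitors and recommendation systems care mostly about recent data, and that data is usually personal and too large to store. The *sliding window model* (Datar et al., 2002) describes this situation: only the last $w$ updates count, and memory should be much smaller than $w$. When an answer is published after every update, the whole sequence of answers must be private (Dwork et al., 2010; Chan et al., 2011).

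The main theorem of Upadhyay (2019), Theorem 5 there, solves the heavy hitters problem in this setting. Its proof combines smooth histograms with COUNT-MIN sketches and tracks how their errors interact with the noise. Other algorithms for the problem arrange sketches in a dyadic tree. We show that a queue of noisy histograms suffices.

### 1.1. Formal Problem Description

The universe $[u]=\{1,\dots,u\}$ is public. At each time $t\ge1$ an update $x_t\in\{0,1\}^u$ arrives, which we also view as a set of elements. For a set $I$ of times, put $x_I=\sum_{t\in I}x_t$ and call $\|x_I\|_1$ the *mass* of $I$. At time $T$, the window $W$ consists of the times in $(T-w,T]$. We write $x=x_W$ and $N=\|x\|_1$, and $x(q)$ is the frequency of $q$.

Space is counted in words, each holding an element, a time or a real number. We write $\mathsf{Lap}(\sigma)$ for the centered Laplace distribution of scale $\sigma$.

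**Definition 1** (Differential privacy). *Two streams are adjacent if they differ in one coordinate of one update. An algorithm is $\varepsilon$-differentially private if passing to an adjacent stream changes the probability of any event concerning its first $H$ outputs by a factor of at most $e^\varepsilon$, for every $H$.*

Fix $\gamma,\zeta\in(0,1]$ and set
$$\phi=(1+\zeta)\gamma,\qquad \rho=\tfrac32\zeta\gamma,\qquad \psi=\phi-\rho=(1-\tfrac\zeta2)\gamma .$$
Thus $\rho\le\frac32\gamma$, $\rho\le\frac34\phi$ and $\phi/4\le\psi\le\gamma$. An element $q$ is *heavy* if $x(q)\ge\phi N$.

**Definition 2** (Accurate list). *Consider a list of pairs $(q,a_q)$, and put $a_q=0$ for unlisted $q$. The list is $\tau$-accurate if*

- *(i) every heavy $q$ satisfies $|a_q-x(q)|\le\rho N+\tau$, and is listed unless $x(q)\le\tau$;*
- *(ii) every listed $q$ satisfies $x(q)\ge\psi N-\tau$;*
- *(iii) the list has at most $8/\phi$ entries.*

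**Our Contributions.** We prove the theorem in the following form.

**Theorem 1.** *For all $\varepsilon>0$ and $\beta\in(0,\frac12]$, there is an algorithm that outputs a list at every time and has the following properties.*

1. *It is $\varepsilon$-differentially private.*
2. *For every stream and any $w$ consecutive times, with probability at least $1-\beta$ the lists at all these times are $\tau$-accurate, where*
$$\tau=O\!\left(\frac{w^{3/4}}{\varepsilon}\log\frac w\beta+\frac{\sqrt w}{\varepsilon}\log u\right).$$
3. *It uses $O(\sqrt w/\rho)$ space.*

The thresholds and the relative error are those of Upadhyay (2019), whose space bound is $O(\frac{\sqrt w}{\rho}\log w\log^2\frac w\beta)$. That paper assumes a bounded universe and displays no dependence on $u$. Our second error term is absorbed by the first whenever $u\le(w/\beta)^{w^{1/4}}$. For unrestricted $u$, some dependence on $u$ is necessary, as is the exception for rare elements in (i); see Section 3.3.

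**Challenges of the Sliding Window Model.** One update may contain many elements. A short stretch of time can therefore be too large to store, and $N$, which determines what is heavy, can jump in a single step.

**Our Approach.** Suppose first that exactly one element arrives per step. Then the whole argument takes a few lines.

Cut time into blocks of $b=\lceil\sqrt w\rceil$ steps and count each block exactly. Add Laplace noise to all $u$ counts, and keep the $k$ largest. This is private because the blocks are disjoint. With high probability all noise values are at most $\lambda=O(\frac1\varepsilon\log\frac{uw}\beta)$ in absolute value. One of the $k$ kept elements has true count at most $b/k$, so every discarded element has true count at most $b/k+2\lambda$. Adding up the blocks inside the window gives error at most $w/k+2b\lambda+2b$ in space $O(bk)$. Now take $k=\lceil1/\rho\rceil$.

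For general updates, we also end a block once its noisy mass reaches $2b/\gamma$. A window may then contain too many blocks to remember. But no frequency exceeds $w$, so *a window of mass at least $w/\gamma$ has no heavy element*. Whenever we run out of memory, the empty list is a correct answer.

## 2. Prior related work

Chan et al. (2012) add noise to Misra–Gries summaries arranged in a dyadic hierarchy, which requires a sensitivity analysis of those summaries. Huang et al. (2022) combine count sketches, dyadic trees and sampling to obtain error $\widetilde O(w/s)$ in space $\widetilde O(s)$ for constant $\varepsilon$. They observe that the protocol of Chan et al. already achieves this for $s\le\sqrt{\varepsilon w}$. Blocki et al. (2023, Appendix A) also obtain error of order $\sqrt w$ under continual release.

Thus error $\widetilde O(\sqrt w)$ is already known when at most one element arrives per step. Our proof avoids the sketches and hierarchies even in that case, and it also covers set-valued updates with thresholds relative to the unknown $N$.

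Each ingredient of our algorithm has a history. Golab et al. (2003) keep a top-$k$ list for each block of a window, without privacy. Perturbing every count and keeping the largest appears in Chan et al. (2012) and Balcer & Vadhan (2018). Private partitions of a stream by mass appear in Dwork et al. (2015) and Epasto et al. (2023), who use the sparse vector technique where we use a noisy running sum. Our contribution is to show that these ideas, together with the observation about windows of large mass, prove the theorem directly.

The analysis of our algorithm uses only the following textbook facts.

**Fact 1** (Dwork & Roth, 2014). *If $\|f(S)-f(S')\|_1\le d$ for all adjacent $S,S'$, then adding independent $\mathsf{Lap}(\sigma)$ noise to each coordinate of $f(S)$ is $(d/\sigma)$-differentially private. An $\varepsilon_1$-private mechanism, followed by one that is $\varepsilon_2$-private for every fixed output of the first, is $(\varepsilon_1+\varepsilon_2)$-private. Post-processing preserves privacy.*

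## 3. Sliding Window and Privacy

Put
$$b=\lceil\sqrt w\rceil,\quad k=\lceil1/\rho\rceil,\quad \mu=\frac5\varepsilon\ln\frac{48w^2}\beta,\quad \lambda=1+\mu+\frac5\varepsilon\ln u,\quad \Delta=10b\lambda .$$
If $\mu>w^{1/4}$, then Theorem 1 permits $\tau=w$, and always outputting the empty list proves it. From now on we assume $\mu\le w^{1/4}$, so that $\mu\le\sqrt b$.

### 3.1. Private Heavy Hitters Over the Entire Window

**Theorem 2.** *Algorithm 1 has the three properties of Theorem 1 with $\tau=24\Delta=O\big(\sqrt w\,(1+\frac1\varepsilon\log\frac{uw}\beta)\big)$.*

---

**Algorithm 1** BLOCK-HEAVY

**State:** an open block $B$ of consecutive times, a buffer of capacity $\lfloor3b/\gamma\rfloor$, a noisy mass $M$, and a queue holding the latest $2b+1$ records. Initially all are empty or zero.

**Noise:** the numbers $\eta_t$ and the coordinates of the vectors $\xi_t\in\mathbb R^u$ are independent $\mathsf{Lap}(3/\varepsilon)$ variables.

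At each time $t$:

1. **Read.** Add $t$ to $B$. Append the elements of $x_t$ to the buffer in increasing order, discarding those that do not fit. Add $m_t=\|x_t\|_1+\eta_t$ to $M$.
2. **Close** $B$ if $|B|=b$ or $M\ge2b/\gamma$, as follows.
   - Let $h$ be the histogram of the buffer, and let $\widehat h=h+\xi_t$.
   - Let $v_B$ be $\widehat h$ with all but its $k$ largest coordinates set to zero.
   - Push the record $(t,M,v_B)$, and reset $B$, the buffer and $M$.
3. **Output** the empty list if $2b+1$ records have their times in the window. Otherwise, sum the entries $M$ and $v_B$ over the records with times in the window to get $\widetilde N$ and $\widetilde x$. Output every pair $(q,\widetilde x(q))$ with
$$\widetilde x(q)\ge\max\{\psi\widetilde N-2\Delta,\ 5\Delta\}.$$

---

*Proof.* We prove accuracy first, then privacy and the space bound.

Fix $w$ consecutive output times ending at $T_0$, and let $R$ be the set of times in $(T_0-3w,T_0]$. Blocks have at most $b\le w$ steps, so every block meeting one of the $w$ windows starts in $R$.

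**Lemma 1** (The noise is small). *With probability at least $1-\beta$, we have $|\sum_{t\in I}\eta_t|\le\mu\sqrt{|I|}$ for all intervals $I\subseteq R$, and $\|\xi_t\|_\infty\le\lambda-1$ for all $t\in R$.*

*Proof.* Let $Z$ be a sum of $n$ independent $\mathsf{Lap}(3/\varepsilon)$ variables, and let $a=\varepsilon/(3\sqrt{2n})$. Then $\mathbb E\,e^{\pm aZ}=(1-\frac1{2n})^{-n}\le2$. By Markov's inequality,
$$\Pr\big[|Z|>5y\sqrt n/\varepsilon\big]\le4e^{-y}\qquad(y>0).$$
Apply this with $y=\ln(48w^2/\beta)$ to the at most $6w^2$ intervals. Apply it with $n=1$ and $y=\ln(48uw^2/\beta)$ to the at most $3wu$ coordinates. The total failure probability is at most $\beta/2+\beta/4$. □

Assume this event, and consider only blocks within $R$. Call an initial segment of a block a *stub* if it does not contain the block's closing time.

**Lemma 2** (One block).

- *(a) A stub has fewer than $b$ steps and mass less than $3b/\gamma$.*
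- *(b) A closed block with fewer than $b$ steps has mass at least $b/\gamma$.*
- *(c) For every closed block $B$ and every $q$, we have $-\rho\|x_B\|_1-2\lambda\le v_B(q)-x_B(q)\le\lambda$.*

*Proof.* On an interval of at most $b$ steps, the noisy and true masses differ by at most $\mu\sqrt b\le b/\gamma$. The closing rule now gives (a) and (b).

By (a), the buffer discards elements only from the last update of $B$, so each count loses at most $1$. Hence $\|\widehat h-x_B\|_\infty\le\lambda$, which proves (c) if coordinate $q$ is kept. Otherwise $v_B(q)=0$. Among the $k$ kept coordinates, some $p$ has $x_B(p)\le\|x_B\|_1/k\le\rho\|x_B\|_1$, and then
$$0\le x_B(q)\le\widehat h(q)+\lambda\le\widehat h(p)+\lambda\le\rho\|x_B\|_1+2\lambda.\qquad\square$$

**Lemma 3** (One window). *If more than $2b$ blocks close in $W$, then no element is heavy. Otherwise, for every $q$,*
$$-\rho N-\Delta\le\widetilde x(q)-x(q)\le\Delta\qquad\text{and}\qquad\gamma|\widetilde N-N|\le\Delta.\tag{1}$$

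*Proof.* In the first case, the last $2b$ closed blocks lie inside $W$. At most $w/b\le b$ of them have $b$ steps. By Lemma 2(b), the others give $N\ge b^2/\gamma\ge w/\gamma$. Therefore $\phi N>w\ge x(q)$ for all $q$.

In the second case, the queue holds the records of all blocks that close in $W$. Let $J$ be the union of these blocks. Each of $J\setminus W$ and $W\setminus J$ is empty or lies in a stub, so Lemma 2(a) gives
$$\|x_J-x\|_\infty\le b,\qquad\big|\|x_J\|_1-N\big|\le3b/\gamma .$$
Summing Lemma 2(c) over the at most $2b$ blocks, we obtain
$$-\rho(N+3b/\gamma)-4b\lambda-b\ \le\ \widetilde x(q)-x(q)\ \le\ 2b\lambda+b .$$
Since $|J|\le2w\le4b^2$, Lemma 1 gives $|\widetilde N-N|\le2b\mu+3b/\gamma$. These bounds imply (1), because $\rho/\gamma\le\frac32$ and $\lambda\ge\max\{1,\mu\}$. □

*Accuracy.* In the first case of Lemma 3, the algorithm outputs the empty list, which is accurate. In the second case, (1) holds, and in particular $|\psi\widetilde N-\psi N|\le\Delta$.

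A listed element $q$ satisfies
$$x(q)\ge\widetilde x(q)-\Delta\ge\max\{\psi N-4\Delta,\ 4\Delta\}\ge\psi N/2 .$$
This proves (ii). The listed frequencies are positive and sum to at most $N$, so there are at most $2/\psi\le8/\phi$ of them. This proves (iii).

A heavy element $q$ satisfies $\widetilde x(q)\ge\psi N-\Delta\ge\psi\widetilde N-2\Delta$. Since $\rho N\le\frac34x(q)$, it also satisfies $\widetilde x(q)\ge x(q)/4-\Delta$. So either $q$ is listed, with the error given by (1), or $x(q)<24\Delta$ and the estimate $0$ is within $\tau$. This proves (i).

*Privacy.* This part does not assume the event of Lemma 1. Fix a horizon $H$. The sequence $(\|x_t\|_1)_{t\le H}$ has $\ell_1$-sensitivity $1$, so releasing $(m_t)_{t\le H}$ is $\varepsilon/3$-private. These values determine the blocks and their noisy masses.

Now fix the blocks. Inserting one element into one update affects only one buffer, which gains at most one element and loses at most one. The concatenation of all the histograms $h$ therefore has sensitivity at most $2$, and releasing all the $\widehat h$ is $2\varepsilon/3$-private. The outputs are a function of these two releases, so Fact 1 gives $\varepsilon$-privacy.

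*Space.* The buffer takes $O(b/\gamma)$ words. The queue and the nonzero coordinates of $\widetilde x$ take $O(bk)$ words. We generate $\widehat h$ one coordinate at a time, retaining only the $k$ largest so far. The total is $O(\sqrt w/\rho)$ in every execution. This proves Theorem 2. □

The algorithm is also efficient. A step takes $\widetilde O(u+\sqrt w/\rho)$ time, which is nearly linear in the length of an update plus the size of the memory.

### 3.2. Very Large Privacy Parameters

Theorem 2 implies Theorem 1 whenever $\varepsilon\le\ln(2uw/\beta)$, which includes every $\varepsilon\le1$. For larger $\varepsilon$, privacy comes for free and the problem reduces to the non-private one. We include the reduction for completeness.

Flip every input bit independently with probability $1/(1+e^\varepsilon)$. This is $\varepsilon$-private. With probability at least $1-2uwe^{-\varepsilon}\ge1-\beta$, it changes no bit in the $w$ windows of interest.

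On the resulting stream, run the deterministic non-private structures of Datar et al. (2002) and Lee & Ting (2006), as stated for time-based windows by Chan et al. (2010, Section 2). For $\alpha<1/11$, they give estimates $\widehat N$ and $\widehat x(q)$ within $\alpha N$ of $N$ and $x(q)$. They use $O(\alpha^{-1}\log(2+\alpha n))$ words, where $n$ bounds the mass of $2w$ consecutive steps.

Take $\alpha=\rho/20$. Skip any update of mass at least $w/\gamma$, and output the empty list while such an update is in the window, since nothing is then heavy. This makes $n\le2w^2/\gamma$, so the space is $O(\rho^{-1}\log 2w)$. At other times, list the $q$ with $\widehat x(q)>(\phi-\rho/2)\widehat N$, together with their estimates. The combined error in this test is at most $3\alpha N$, so the list is $0$-accurate. This completes the proof of Theorem 1. □

### 3.3. A Lower Bound in Terms of the Universe

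The following standard packing argument (compare Balcer & Vadhan, 2018) explains the two qualifications made after Theorem 1.

**Claim 1.** *Let $1\le n\le w$. Let $S_q$ be the stream of $n$ updates $\{q\}$ followed by empty updates. Suppose that, for every $q$, an $\varepsilon$-private algorithm run on $S_q$ outputs at time $w$, with probability at least $\frac12$, a list of at most $\ell$ entries containing $q$. Then $n\ge\frac1\varepsilon\ln\frac u{2\ell}$.*

*Proof.* Apply Definition 1 $n$ times. On the empty stream, each of these $u$ events has probability at least $e^{-\varepsilon n}/2$. At most $\ell$ of them occur together, so $ue^{-\varepsilon n}/2\le\ell$. □

If $\phi\le1$, then $q$ is heavy in $S_q$ however small $n$ is. So a short private list cannot contain every heavy element of small frequency.

Moreover, $\rho\le\frac34$ in this case, so the error bound in (i) alone forces $q$ to be listed once $n>4\tau$. Any algorithm with the privacy and accuracy properties of Theorem 1 must therefore have
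$$4\tau\ge\min\Big\{w,\ \frac1\varepsilon\ln\frac{\phi u}{16}-1\Big\}.$$
In particular, no error bound $o(w)$ can hold uniformly in $u$.

## 4. Discussion and Future Work

Privacy follows from two uses of the Laplace mechanism, and accuracy from a tail bound and the pigeonhole principle. With $\sqrt w/\rho$ words available, a block can be stored and perturbed before it is compressed, so the sensitivity of a sketch never has to be analyzed. We neither use nor reprove the single-release result and the space lower bound of Upadhyay (2019), Theorems 4 and 6 there.

We have not determined the best dependence on $u$ for universes larger than $(w/\beta)^{w^{1/4}}$. It would also be interesting to find an equally short proof of the full space–error trade-off of Huang et al. (2022).
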